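# Enclosure of index-1 saddle points of lattice energies with subexponential overhead under a Debye bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic methods for locating all transition states (nondegenerate index-1 saddle points) may examine exponentially many boxes, however few transition states there are. We study smooth finite-range energies on a $d$-dimensional lattice of $n$ sites, $d\ge2$. We seek the transition states whose Hessian has a polynomially bounded inverse and obeys a local Debye bound, with constant $K$, on the number of soft modes. A deterministic algorithm encloses all of them in a given box and energy window. It takes time $\exp(Kn^{1-1/d}\operatorname{polylog}n)$, plus polynomial time for each transition state in a slightly enlarged box and window. The usual stability assumption for crystal defects gives a constant $K$. Under the Exponential Time Hypothesis, the exponent $1-1/d$ is optimal and the Debye bound cannot be dropped: without it, the existence of a transition state cannot be decided in time $2^{o(n/\log n)}$, even in the plane.

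**Keywords** Global optimization · Transition states · Inertia · Hierarchical matrices · Exponential Time Hypothesis

## 1 Introduction

The problem treated here is to enclose, with a guarantee of completeness, the critical points of a smooth function at which the Hessian has one negative eigenvalue and all others positive. These transition states (TSs) govern the rates of activated processes. They are typically a small minority of the critical points. For example, $n$ uncoupled double wells have $3^n$ critical points and $n2^{n-1}$ TSs, and a low-energy window may contain far fewer. One would like the cost of the search to depend only on the number of points sought.

Local methods, such as the dimer method [13], index-resolved homotopies [9] and the second-order method of Du and Shi [10], find TSs one at a time. Individual TSs of large atomistic systems can be validated rigorously [3]. None of this certifies that a list is complete. Westerberg and Floudas [20] and Lin and Stadtherr [16] obtain completeness by enclosing every critical point. Nerantzis and Adjiman [18] proposed inertia tests that discard regions of the wrong index. Their most effective test is a recursion based on Haynsworth's theorem [12], and it roughly halves the running time in examples with up to six variables. These works do not bound the cost in terms of the number of TSs. For general polynomials, even approximate critical points are hard to compute [1].

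We consider energies with finite-range interactions on a lattice. The class includes the XY model tested in [18], discretized phase-field energies, and crystals with cut-off potentials and bounded displacements. A lattice of $n$ sites can be split by separators of $O(n^{1-1/d})$ sites. Dynamic programming therefore solves local equations such as $\nabla f=0$ approximately in time $\exp(O(n^{1-1/d}\log n))$; see [6]. The index, however, is not a local condition. To carry Haynsworth's recursion across a separator one must record a Schur complement with about $n^{2-2/d}\ge n$ entries, and the whole saving is lost.

We show that this obstacle is real, and that it disappears for mechanically stable systems.

- Suppose the Hessians of interest have polynomially bounded inverses and, up to a constant factor, no more soft modes in any cube than an elastic solid. Then all these TSs can be enclosed with overhead $\exp(n^{1-1/d}\operatorname{polylog}n)$ and polynomial time per TS (Theorem 3.1). The numbers of minima and of higher-index saddles do not enter the bound.
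- Under the Exponential Time Hypothesis (ETH), the exponent $1-1/d$ is optimal. Without the condition on soft modes, overhead $2^{o(n/\log n)}$ is impossible in every dimension $d\ge2$ (Theorem 7.1).

The algorithm combines known tools: nested dissection [11], the upward and downward passes of selected inversion [15], and the low-rank approximation of elliptic inverses due to Bebendorf and Hackbusch [4]. Low rank is normally used to accelerate the work on one matrix. Here it bounds the number of distinguishable ways in which half of a system can act on the other half. This allows one inertia test to be applied to exponentially many boxes at once.

Section 2 contains the definitions and Sect. 3 states the main theorem. The test is constructed in Sect. 4 and analysed in Sect. 5. Section 6 turns it into an enumeration algorithm. The lower bounds are proved in Sect. 7. Section 8 gives two settings in which the hypothesis on soft modes holds, and Sect. 9 concludes.

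## 2 Preliminaries

Let $\Lambda=\{1,\dots,\ell\}^d$, with $d\ge2$ and $n=\ell^d$. Distances between sites are taken in the maximum norm. Each site carries $m$ real variables, so there are $N=mn$ variables. The search box is $B=[-1,1]^N$. For sets of sites $X,Y$, we write $H_{XY}$ for the corresponding block of a matrix, $H_X$ for $H_{XX}$, and $y_X$ for a subvector. Unmarked norms are Euclidean or spectral.

**Definition 2.1** (*Lattice energy*) A lattice energy with range $R\ge1$ and bound $b$ is a function $f=\sum_{a\in\Lambda}\varphi_a$ on $[-2,2]^N$ with the following properties. Each $\varphi_a$ is $C^3$ and depends only on the variables within distance $R$ of $a$. It is bounded by $b$, as are its partial derivatives of order at most three. Its value and its first two derivatives can be evaluated at rational points, to any given number of bits, in polynomial time.

The parameters $d,m,R,b$ and an integer $c\ge1$ are fixed. The letter $C$ and the $O(\cdot)$ notation refer to constants that depend only on them, and $n$ is assumed sufficiently large. Running times are for a random access machine with logarithmic cost.

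Call a real symmetric matrix *local* if its entries are $O(1)$ and vanish between sites more than $2R$ apart. Hessians of lattice energies are local, and bounding row sums gives

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le C\|x-x'\|_\infty. \tag{1}$$

**Definition 2.2** (*Debye bound*) A symmetric matrix $H$ satisfies $D(K)$, where $K\ge1$, if for every cube $Q\subseteq\Lambda$ of $s^d$ sites and every integer $t\ge1$, the matrix $H_Q$ has at most $Kt^d$ eigenvalues below $(t/s)^2$.

This is the order of the number of vibrational modes with frequency below $t/s$ in a clamped elastic cube. It allows acoustic modes, so the spectrum need not stay away from zero as $n$ grows. By interlacing, the same bound holds with $Q$ replaced by any set of diameter less than $s$, for any integer $s\ge1$.

**Definition 2.3** (*Admissible TS*) The *gap* of a critical point is the least modulus of an eigenvalue of its Hessian. A TS is $(K,\eta)$-*admissible* if its Hessian satisfies $D(K)$ and its gap is at least $\eta$.

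## 3 Proposed approach

**Theorem 3.1** *Let $\eta=n^{-c}$. There is a deterministic algorithm which, given a lattice energy $f$, an integer $1\le K\le N$ and an interval $J$ with rational endpoints of polynomial length, outputs pairwise disjoint boxes such that:*

*(a) each box contains exactly one critical point of $f$, and this point is a TS;*

*(b) every $(K,\eta)$-admissible TS $x\in B$ with $f(x)\in J$ lies in one of the boxes.*

*The running time is at most*

$$\exp\!\big(CKn^{1-1/d}\log^{2d+5}n\big)+n^C\,T, \tag{2}$$

*where $T$ is the number of TSs in $[-1-\eta,1+\eta]^N$ with gap at least $\eta/4$ and energy within $\eta$ of $J$. The first term alone suffices to compute an integer $W$ with $T_0\le W\le(1+1/n)T$, where $T_0$ is the number of TSs described in (b).*

The first term is subexponential whenever $K=o(n^{1/d}/\log^{2d+5}n)$.

For the proof, set

$$\delta=\theta=\eta n^{-5},\qquad \beta=\delta n^{-3},\qquad \mathcal G=\beta\mathbb Z^N\cap[-1-\delta,1+\delta]^N.$$

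We construct a test for the presence of a TS near a point $\xi\in\mathcal G$. The test passes only a short message across each cut of the lattice. We then count and list the accepted points by running over all possible messages.

For a given $\xi$, evaluate each $\varphi_a$, its gradient and its Hessian to accuracy $2^{-n}$. We use a fixed rule that preserves symmetry and involves only the variables of $\varphi_a$. Let $g$ and $H$ be the resulting approximations of $\nabla f(\xi)$ and $\nabla^2f(\xi)$. Their rows at a site $a$ depend only on the coordinates of $\xi$ within distance $2R$ of $a$. The evaluation errors are absorbed by the $O(\cdot)$ terms below.

## 4 The compressed inertia test

### 4.1 Merging

Principal submatrices of an index-1 matrix can be singular, which would stop Haynsworth's recursion. A complex shift avoids this. For $\sigma\in\{0,\pm\eta/2\}$ put $M=H+(\mathrm i\theta-\sigma)I$. Then $\|M_A^{-1}\|\le1/\theta$ for every set of sites $A$.

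Let $\bar A=\Lambda\setminus A$, and let $\partial A$ be the set of sites of $A$ within distance $2R$ of $\bar A$. Define the *summary* and the *soft index* of $A$ by

$$S(A)=\Big((M_A^{-1})_{\partial A},\ (M_A^{-1}g_A)_{\partial A}\Big),\qquad \nu_\sigma(A)=\frac1\pi\sum_{\lambda}\arg(\lambda-\sigma+\mathrm i\theta).$$

The sum runs over the eigenvalues of $H_A$, and the arguments lie in $(0,\pi)$. The soft index approximately counts the eigenvalues below $\sigma$, since

$$\Big|\tfrac1\pi\arg(\lambda-\sigma+\mathrm i\theta)-\mathbf 1_{\lambda<\sigma}\Big|\le\frac{\theta}{|\lambda-\sigma|}. \tag{3}$$

Distances between summaries are measured by the largest modulus of an entry.

**Lemma 4.1** *Let $A$ be the disjoint union of $A_1$ and $A_2$, and let $Z=\partial A_1\cup\partial A_2$, which contains $\partial A$. Let $(G_0,h_0)$ be the direct sum of $S(A_1)$ and $S(A_2)$. Let $E$ be the matrix on $Z$ formed by the entries of $H$ that join $A_1$ and $A_2$. Then $\|(I+\tau G_0E)^{-1}\|\le C/\theta$ for $0\le\tau\le1$, and*

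$$(M_A^{-1})_Z=(I+G_0E)^{-1}G_0,\qquad (M_A^{-1}g_A)_Z=(I+G_0E)^{-1}h_0, \tag{4}$$

$$\nu_\sigma(A)=\nu_\sigma(A_1)+\nu_\sigma(A_2)+\frac1\pi\operatorname{Im}\int_0^1\operatorname{tr}\big[(I+\tau G_0E)^{-1}G_0E\big]\,d\tau. \tag{5}$$

*Proof* Extend $E$ by zero and put $M(\tau)=(M_{A_1}\oplus M_{A_2})+\tau E$. This is a real symmetric matrix plus $\mathrm i\theta I$, so $G(\tau)=(M(\tau)^{-1})_Z$ has norm at most $1/\theta$. Restricting

$$M(\tau)^{-1}=M(0)^{-1}-\tau M(0)^{-1}EM(\tau)^{-1}$$

to $Z$ gives $(I+\tau G_0E)G(\tau)=G_0$. Hence $I+\tau G_0E$ has the inverse $I-\tau G(\tau)E$. This proves the norm bound and the first formula in (4). Applying the displayed identity to $g_A$ proves the second.

Finally, $\pi$ times the soft index is the imaginary part of a continuous branch of $\log\det M(\tau)$. The derivative of this logarithm is $\operatorname{tr}(G(\tau)E)$, which gives (5). □

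The integrand in (5) has derivative $O(N/\theta^2)$. A rectangle rule with $n^C$ nodes therefore has error at most $n^{-3}$. To *merge* two summaries is to evaluate (4) and this rule.

Since $1/\theta$ is a power of $n$, Lemma 4.1 and a Neumann series give a constant $C_1\ge1$ with the following property. If the inputs of a merge are within $e\le n^{-C_1}$ of the exact summaries, then all the inverses exist and the outputs change by at most $n^{C_1}e$. No Debye bound is needed for this.

### 4.2 Compression

The next lemma adapts the iterated Caccioppoli argument of [4], with a count of eigenvalues in place of ellipticity.

**Lemma 4.2** *Let $F$ be a local matrix satisfying $D(K)$, let $A\subseteq\Lambda$, and put $G=(F_A+\mathrm i\theta I)^{-1}$. Let $s,p$ be positive integers. Suppose that $X,Y\subseteq A$, $\operatorname{diam}X<s$ and $\operatorname{dist}(X,Y)>s$. Then there is an orthogonal projector $P$ of rank at most $CKp^{d+1}$ with*

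$$\|G_{XY}-G_{XY}P\|\le2^{-p}/\theta.$$

*Proof* If $s<4Rp$, the block has $O(p^d)$ rows and the claim is immediate. Otherwise put $w=s/p\ge4R$. For $0\le r\le p$, let $X_r$ be the set of sites of $A$ within distance $rw$ of $X$. Then $X_p$ is disjoint from $Y$ and has diameter less than $3s$.

Let $u$ be supported on $Y$ and put $y=Gu$. Then $F_Ay=-\mathrm i\theta y$ on $X_p$. Fix $1\le r\le p$. Choose a $(2/w)$-Lipschitz function $\psi:A\to[0,1]$ that equals 1 on $X_{r-1}$ and vanishes at distance at least $(r-\frac12)w$ from $X$. We have

$$(\psi y)^*F_A(\psi y)=\operatorname{Re}\big[(\psi^2y)^*F_Ay\big]-\tfrac12\sum_{j,k}F_{jk}(\psi_j-\psi_k)^2\,\bar y_jy_k.$$

The first term on the right is $\operatorname{Re}(-\mathrm i\theta\|\psi y\|^2)=0$. Every nonzero term of the sum has both indices in $X_r$, because $2R\le w/2$. Locality therefore gives

$$(\psi y)^*F_A(\psi y)\le C_2w^{-2}\|y_{X_r}\|^2.$$

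Take $t=\lceil6p\sqrt{C_2}\rceil$, so that $(t/3s)^2\ge4C_2w^{-2}$. By $D(K)$, the matrix $F_{X_p}$ has at most $Kt^d$ eigenvalues below $4C_2w^{-2}$. If $\psi y$ is orthogonal to their eigenvectors, then

$$\|y_{X_{r-1}}\|\le\|\psi y\|\le\tfrac12\|y_{X_r}\|.$$

Imposing this orthogonality for $r=1,\dots,p$ places at most $pKt^d$ linear conditions on $u$. On the subspace they define, $\|y_X\|\le2^{-p}\|y\|\le2^{-p}\|u\|/\theta$. Let $P$ project onto the orthogonal complement of that subspace. □

**Lemma 4.3** *For every set $A$ and integer $p\ge\log n$ there is an explicit finite set $\mathcal N_A$, independent of $\xi$, with*

$$\log|\mathcal N_A|\le CKp^{d+2}\,|\partial A|\log n,$$

*such that $S(A)$ is within $2^{-p}$ of $\mathcal N_A$ whenever $H-\sigma I$ satisfies $D(2^dK)$.*

*Proof* Given two sites of $\partial A$ at distance at least 2, take the largest $s=2^r$ for which the dyadic cubes of side $s$ containing them neither coincide nor touch. This partitions all such pairs into blocks $X\times Y$ with $\operatorname{diam}X<s<\operatorname{dist}(X,Y)$. The parents of the two cubes coincide or touch, so each cube occurs in $O(1)$ blocks. Summing over the scales gives

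$$\sum(|X|+|Y|)=O(|\partial A|\log n).$$

Apply Lemma 4.2 with $p+O(\log n)$ in place of $p$. Each block is then within $2^{-p-1}$ of a product $UV^*$, where $U$ and $V$ have $O(Kp^{d+1})$ columns and norms at most $1/\theta$. It suffices to specify the entries of $U$ and $V$ with $O(p)$ bits each. The same precision suffices for the remaining $O(|\partial A|)$ matrix entries and for the vector part of $S(A)$. Let $\mathcal N_A$ consist of all pairs described by such data. □

### 4.3 The test

Bisect $\Lambda$ repeatedly across a longest side until single sites remain. This gives a binary tree of rectangular sets, of depth $\Theta(\log n)$. For every node $A$, both $\partial A$ and $\partial\bar A$ have $O(n^{1-1/d})$ sites. Let $k_0$ be twice the depth plus two, and set

$$\Omega=(3n^{C_1})^{k_0+1},\qquad p=\lceil3\log_2\Omega\rceil=O(\log^2n).$$

Note that $\Omega^{-1}$ is smaller than any fixed power of $1/n$.

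To *compress* a computed summary of $A$ is to replace it by a nearest element of $\mathcal N_A$, with a fixed rule for ties. We reject $\xi$ if a compression moves a summary by more than $\Omega^{-2}$, or if a required inverse does not exist.

**Algorithm 1** Compressed inertia test for $\xi\in\mathcal G$

1. *Upward pass.* For each $\sigma$, compute the summaries and soft indices of the leaves. Obtain those of every other node by merging its children. Compress each summary before it is used, and round each contribution to a soft index to a multiple of $n^{-3}$. Also add up the values $\varphi_a(\xi)$, rounded to multiples of $\delta$.
2. *Downward pass*, for $\sigma=0$. Start with the empty summary of $\bar\Lambda$. If $A$ has children $A_1,A_2$, obtain the summary of $\bar A_1$ by merging those of $\bar A$ and $A_2$, and compress it. Treat $\bar A_2$ in the same way.
3. At each leaf $\{a\}$, merge the summaries of $\{a\}$ and its complement. By (4), this gives the components at $a$ of $h=(H+\mathrm i\theta I)^{-1}g$.
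4. Accept if the computed values satisfy all of the following:
   - (i) the energy is within $\eta/2$ of $J$;
   - (ii) $|\nu_\sigma(\Lambda)-1|\le1/10$ for $\sigma=\pm\eta/2$;
   - (iii) $\|h\|_\infty\le\delta/2+\beta$.

**Lemma 4.4** *If Algorithm 1 reaches step 4, the computed components of $h$ have error at most $\Omega^{-1}$, and the computed soft indices have error $O(n^{-2})$. It does reach step 4 if the three matrices $H-\sigma I$ satisfy $D(2^dK)$.*

*Proof* Every chain of dependent merges has length at most $k_0$. Let $e_k$ bound the error of a summary obtained through chains of length at most $k$.

If no rejection occurs, then $e_0\le\Omega^{-2}$ and $e_{k+1}\le n^{C_1}e_k+\Omega^{-2}$. By induction all these errors are at most $\Omega^{-1}\le n^{-C_1}$. Each of the fewer than $2n$ contributions to a soft index therefore has error $O(n^{-3})$.

Under the Debye bound, every exact summary is within $\Omega^{-3}$ of its set $\mathcal N_A$. Thus $e_0\le\Omega^{-3}$. The compression after a merge moves the result by at most $n^{C_1}e_k+\Omega^{-3}$, so $e_{k+1}\le2n^{C_1}e_k+\Omega^{-3}$. By induction $e_k\le(3n^{C_1})^k\Omega^{-3}$. All the inverses exist, and no compression moves a summary by more than $\Omega^{-2}$. □

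## 5 Index-1 boxes and completeness of the test

**Proposition 5.1** *If $\xi$ is accepted, then one of the $T$ points counted in Theorem 3.1, say $x^*$, satisfies $\|x^*-\xi\|_\infty\le\delta/2+2\beta$. Every other critical point $x'$ satisfies $\|x'-x^*\|_\infty\ge\eta/C$.*

*Proof* By Lemma 4.4, the exact values $\nu_{\pm\eta/2}(\Lambda)$ are within $1/9$ of 1. Every eigenvalue of $H$ makes a nonnegative contribution to $\nu_{\eta/2}-\nu_{-\eta/2}$. An eigenvalue in $[-\eta/2,\eta/2]$ would contribute at least $\pi^{-1}\arctan(\eta/2\theta)>2/9$, so there is none. If $k$ eigenvalues are negative, (3) gives

$$\nu_{\eta/2}\ge k-N\theta/\eta,\qquad \nu_{-\eta/2}\le k+N\theta/\eta.$$

Hence $k=1$.

The exact vector $h$ has norm at most $\sqrt N\delta$. Therefore

$$\|H^{-1}g-h\|=\theta\|H^{-1}h\|=O(\delta n^{-4}). \tag{6}$$

Consider $\Phi(x)=x-H^{-1}\nabla f(x)$ on the Euclidean ball of radius $\rho=3\sqrt N\delta$ about $\xi$. By (1), its Lipschitz constant is $O(\rho/\eta)$. By (6), it moves $\xi$ by at most $2\sqrt N\delta$. It is thus a contraction of the ball into itself. Its fixed point $x^*$ is a critical point, and

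$$\|x^*-\Phi(\xi)\|=O(\rho^2/\eta)=O(\delta n^{-4}).$$

Together with (iii) and (6), this gives $\|x^*-\xi\|_\infty\le\delta/2+2\beta$. By (1), $x^*$ is a TS with gap at least $\eta/4$. It lies in $[-1-\eta,1+\eta]^N$, and its energy differs from the computed energy by $O(n\delta)<\eta/2$.

If $x'$ is another critical point, the mean of the Hessian over the segment from $x^*$ to $x'$ annihilates $x'-x^*$. This mean is singular, so it differs from $\nabla^2f(x^*)$ by at least $\eta/4$. The last claim follows from (1). □

**Proposition 5.2** *Let $x^*$ be a TS as in Theorem 3.1(b). Every $\xi\in\mathcal G$ with $\|\xi-x^*\|_\infty\le\delta/2$ is accepted.*

*Proof* By (1), $\|H-\nabla^2f(x^*)\|=O(\delta)$. Each $H-\sigma I$ is therefore within $\eta\le\ell^{-2}$ of $\nabla^2f(x^*)$. Since $(t/s)^2+\ell^{-2}\le(2t/s)^2$ for $s\le\ell$, each $H-\sigma I$ satisfies $D(2^dK)$. By Lemma 4.4, the test reaches step 4.

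Condition (i) holds because the energy error is $O(n\delta)$. The matrix $H$ has index 1 and no eigenvalue of modulus below $3\eta/4$, so (ii) follows from (3). Finally,

$$\|g-H(\xi-x^*)\|=O(\sqrt N\delta^2).$$

Thus $H^{-1}g$ is within $O(\delta n^{-4})$ of $\xi-x^*$. Since $\|h\|\le\|H^{-1}g\|$, estimate (6) applies again and gives (iii). □

## 6 Enumeration

**Lemma 6.1** *Restrict each coordinate of $\xi$ to any given subset of its grid values. The accepted points that obey these restrictions can be counted within the first term of (2). After that computation they can be listed, without repetition, in time $n^C$ each.*

*Proof* For a node $A$, let $\Gamma(A)$ be the set of sites within distance $2R$ of $\partial A$. A *label* for $A$ consists of:

- allowed grid values for the variables in $\Gamma(A)$;
- three elements of $\mathcal N_A$, one for each $\sigma$, and one element of $\mathcal N_{\bar A}$;
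- the running totals of the energy and of the soft indices.

Each running total has $n^{O(1)}$ possible values. By Lemma 4.3, the number of labels is at most $\exp(CKn^{1-1/d}\log^{2d+5}n)$.

Call a labelling of the tree *consistent* if the following conditions hold. At each internal node, the grid values of the node and its two children agree wherever they overlap, and the three labels obey steps 1 and 2 without rejection. Each leaf label obeys step 1 and passes step 3 and its part of (iii). The root label satisfies (i) and (ii). These conditions can be checked from the labels involved, because the grid values on $\Gamma(A)$ determine the rows of $H$ and $g$ on $\partial A$.

An accepted point gives a consistent labelling. We show that this correspondence is a bijection.

First, all occurrences of a site $v$ in a consistent labelling have the same values. Suppose $v\in\Gamma(A)$, and choose $u\in\partial A$ within distance $2R$ of $v$. Every node on the path from $A$ down to $\{u\}$ has $u$ in its boundary, and so carries $v$. If $u\ne v$, let $A_1\ni u$ and $A_2\ni v$ be the children of the lowest node containing both. The nodes from $\{u\}$ up to $A_1$ have $u$ in their boundary. The nodes from $\{v\}$ up to $A_2$ have $v$ in their boundary. All of them carry $v$, and $A_1,A_2$ are siblings. The values of $v$ at $A$ thus equal those at the leaf $\{v\}$.

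A consistent labelling therefore defines a point $\xi$. Induction up the tree, and then down it, shows that all the other entries of the labels are those computed by Algorithm 1 at $\xi$. Hence $\xi$ is accepted and determines the labelling.

For each node and label, count the consistent labellings of the subtree below it, working upwards from the leaves. The cost, including the searches for nearest elements, is polynomial in $n$ and the number of labels. For each label, also store the compatible pairs of child labels that have nonzero counts. A depth-first traversal of these lists meets no dead end. Labels have polynomial length, so the traversal takes time $n^C$ per labelling. □

*Proof of Theorem 3.1* Put $q=n^3$, so that $\delta=q\beta$. By Proposition 5.1, at most $(q+5)^NT$ points of $\mathcal G$ are accepted.

We remove most of this redundancy by fixing the residue of each $\xi_j/\beta$ modulo $q$. Treat the coordinates in turn. Use Lemma 6.1 to count the accepted points for each of the $q$ residues, given the earlier choices, and keep a residue with the least count. Each choice divides the count by at least $q$. After $Nq$ applications of the lemma, the number $W$ of remaining accepted points satisfies

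$$W\le(1+5/q)^NT\le(1+1/n)T.$$

The remaining grid has spacing $\delta$, so it has a point within $\delta/2$ of every point of $B$. By Proposition 5.2, each TS in (b) is represented by a remaining accepted point. By Proposition 5.1, the box $\xi+[-\delta,\delta]^N$ of an accepted point contains exactly one critical point, which is a TS. Boxes that represent different TSs are disjoint. In particular $T_0\le W$.

List the $W$ points. To keep one per TS, we use shifted grids as in [8]. For $r=0,\dots,N$, partition every coordinate axis at the points $3\delta(r+(N+1)\mathbb Z)$. Two representatives of one TS differ by at most $2\delta$ in each coordinate, so each coordinate separates them for at most one $r$. They therefore share a cell for some $r$. Conversely, points that share a cell differ by $O(N\delta)=o(\eta)$, and so represent the same TS. Storing the names of the occupied cells in a trie removes the duplicates in time $n^C$ per point. □

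## 7 Algorithmic complexity

ETH implies that 3-SAT with $L$ clauses cannot be solved in time $2^{o(L)}$ [14]. We also use two facts about routing.

- Every permutation of the grid $\{1,\dots,k\}^{d-1}$ is a product of $O(k)$ rounds of disjoint swaps of neighbouring sites [2].
- Every permutation of $\{0,1\}^r$ is a product of $2r-1$ rounds, each of which swaps some pairs of strings that differ only in one digit, fixed for that round [5].

**Theorem 7.1** *Assume ETH. For every $d\ge2$ there are $m,R,b$ for which the following holds for the decision problem:*

*Instance: A polynomial lattice energy $f$ with rational coefficients.*

*Question: Does $f$ have a TS in $B$?*

*(a) It cannot be solved in time $2^{o(n^{1-1/d})}$, even if all TSs of $f$ are $(m,1)$-admissible.*

*(b) It cannot be solved in time $2^{o(n/\log n)}$, even if all TSs of $f$ have gap at least $n^{-8}$. For $d=2$, one may also require their Hessians to satisfy $D(K)$ with $K=O(\sqrt{n\log n})$.*

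Part (a) follows the usual pattern for problems on grids; compare [17]. In part (b), soft modes allow the index to compare two whole volumes of data through the surface between them.

*Proof* Both reductions use energies of the form

$$f(u,z,y)=-u^2+\sum_jz_j^2(1-z_j)^2+\tfrac12y^TF(z)y, \tag{7}$$

to which the squares of any unused variables are added. Here $u$ is a single variable and $F(z)$ is symmetric.

At a critical point, $u=0$ and $F(z)y=0$. If $y\ne0$, the Hessian is negative semidefinite on the plane spanned by $(1,0,0)$ and $(0,0,y)$, so the point is not a TS. If $y=0$, then each $z_j\in\{0,\frac12,1\}$ and the Hessian is block diagonal. Its entry at $z_j$ is $-1$ if $z_j=\frac12$, and 2 otherwise. The TSs are therefore exactly the points $(0,z,0)$ with $z$ binary and $F(z)$ positive definite.

A Boolean constraint on boundedly many nearby $z_j$ can be imposed with one component of $y$. As its diagonal entry in $F$, take the multilinear polynomial that equals 1 when the constraint holds and $-1$ when it fails.

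Given a formula, use one bit for each of the $3L$ occurrences of variables. In a first array, list the occurrences along a Hamiltonian path, grouped by variable. Require consecutive occurrences of the same variable to agree. In a last array, list them grouped by clause, and impose the clauses. These constraints are local. It remains to force the last array to be a prescribed permutation of the first.

(a) Use arrays $\{1,\dots,k\}^{d-1}$ with $k=\lceil(3L)^{1/(d-1)}\rceil$. Stack $O(k)$ of them along the last axis, one for each round of the routing in [2]. Each round is enforced by local equality constraints, and $n^{1-1/d}=O(L)$.

At a TS, one eigenvalue is $-2$ and the others are at least 1. The submatrix of a cube of side $s$ has at most one eigenvalue below $(t/s)^2$ if $t\le s$. It has only $ms^d\le mt^d$ eigenvalues if $t>s$. Every TS is thus $(m,1)$-admissible.

(b) Use arrays $\{0,\dots,k-1\}^d$, where $k$ is the least power of two with $k^d\ge3L$. Apply the routing in [5] to the $r=d\log_2k$ binary digits of the coordinates. Place the $2r$ arrays along a path in a cubical grid of arrays, so that consecutive arrays share a face. Then $n=\Theta(k^d\log k)=\Theta(L\log L)$.

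Consider one round. It sends each position $a$ either to $a$ or to $\chi(a)$ in the next array, where $\chi$ flips a fixed digit of a fixed coordinate. For each $\omega\in\{\mathrm{id},\chi\}$, and each line $Y$ of the earlier array parallel to axis 1 or axis 2, we construct a *wire*. Let $a_Y$ be the unique point of $Y$ whose coordinate sum is divisible by $k$. The wire is the union of four segments:

1. the line $Y$;
2. the line through $a_Y$ that crosses the common face and runs through both arrays;
3. the line of the later array through the copy of $a_Y$, in the direction changed by $\chi$;
4. the line $\omega(Y)$ of the later array.

Each wire is connected. Every axis-parallel line of an array has exactly one point with coordinate sum divisible by $k$. Hence each site lies on $O(1)$ wires.

Give each wire $w$ its own variable $y_{w,a}$ at each of its sites. Let $q_0(y)$ be the sum of $(y_{w,a}-y_{w,a'})^2$ over all wires and all pairs of neighbouring sites in them.

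Suppose a round sends $a$ to the site $a'=\omega(a)$ of the next array. Let $w,w'$ be the wires, for this round and this $\omega$, of the two lines through $a$. Both wires contain $a$ and $a'$. Let $q_1(y)$ be the sum, over all rounds and positions $a$, of

$$z_a\,y_{w,a}y_{w',a}-z_{a'}\,y_{w,a'}y_{w',a'}.$$

Two lines meet at most once, so each pair of wires occurs in at most one such term. Define the block of $F(z)$ on the wire variables by the quadratic form

$$q(y)=q_0(y)+n^{-5}q_1(y)+n^{-7}\|y\|^2.$$

Then (7) is a lattice energy with $m,R,b$ depending only on $d$.

Suppose $z$ is binary and one of the required equalities $z_a=z_{a'}$ fails. Take $y=1$ on $w$, $y=\pm1$ on $w'$, and $y=0$ on all other wires. For one choice of sign, $q(y)\le-n^{-5}+2n^{-6}<0$.

Suppose instead that all the equalities hold. Write $y=\bar y+v$, where $\bar y$ is constant on each wire and $v$ has mean zero on each wire. Then $q_1(\bar y)=0$, so $|q_1(y)|\le C\|v\|\|y\|$. A wire is connected and has at most $n$ sites, so $q_0(y)\ge n^{-2}\|v\|^2$. Therefore

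$$q(y)\ge n^{-2}\|v\|^2-Cn^{-5}\|v\|\|y\|+n^{-7}\|y\|^2\ge\big(n^{-7}-\tfrac14C^2n^{-8}\big)\|y\|^2\ge n^{-8}\|y\|^2.$$

Thus $f$ has a TS if and only if the formula is satisfiable, and every TS has gap at least $n^{-8}$.

Finally, let $d=2$. There are $O(k\log k)=O(\sqrt{n\log n})$ wires. The part of a wire in a square of side $s$ splits into $O(1)$ disjoint paths, each with at most $s$ sites. The Laplacian of such a path has at most $t$ eigenvalues below $2(t/s)^2$. The form $q_0$ dominates the sum of these Laplacians, and $n^{-5}q_1$ has norm less than $s^{-2}$. The other variables are counted as in (a). This gives $D(K)$ with $K=O(\sqrt{n\log n})$. □

In these instances $T=0$ exactly when the formula is unsatisfiable. An enumeration algorithm would decide satisfiability if it were stopped once its overhead had elapsed. Theorem 7.1 therefore applies to the first term of (2). In the plane, it also shows that $K$ in (2) cannot be replaced by $K^{1-\varepsilon}$ for any $\varepsilon>0$.

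## 8 Range of application

### 8.1 Stable solids

**Proposition 8.1** *Let $\gamma>0$. Suppose that*

$$y^THy\ge\gamma\sum_{a\sim a'}\|y_a-y_{a'}\|^2 \tag{8}$$

*on a subspace of codimension $k$, where the sum is over pairs of nearest neighbours. Then $H$ satisfies $D(K)$ with $K=k+m(1+\gamma^{-1/2})^d$.*

*Proof* Let $y$ be supported in a cube of side $s$, and keep only the pairs inside that cube. The resulting Laplacian has eigenvalues

$$\sum_{j=1}^d4\sin^2\frac{\pi u_j}{2s}\ge\frac{4\|u\|^2}{s^2},\qquad u\in\{0,\dots,s-1\}^d,$$

each repeated $m$ times. At most $m(1+t\gamma^{-1/2})^d$ of them lie below $\gamma^{-1}(t/s)^2$. By the min-max principle, the restriction to a subspace of codimension $k$ adds at most $k$ to the count. □

With $k=1$, (8) is the finite-lattice form of the stability assumption for saddle points of crystal defects in [7, Eq. (2.28)]. For the planar XY model with fixed boundary angles, (8) holds whenever the cosine of the angle difference is at least $\gamma$ on all but $k$ bonds. One takes the subspace on which those $k$ differences do not change.

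### 8.2 Random perturbations in the plane

For $d=2$, a small random perturbation of any lattice energy makes inadmissible TSs rare in expectation. The proof shifts the random diagonal, as in Wegner's estimate [19].

**Proposition 8.2** *Let $d=2$ and $0<\kappa\le1$. Add $\sum_j(U_jx_j+\frac12V_jx_j^2)$ to a lattice energy $f$, where the $U_j,V_j$ are independent with density $(2\kappa)^{-1}e^{-|\cdot|/\kappa}$. Let $K\ge6m/\kappa+5\log_2n$ and $0<\eta\le\kappa n^{-3}$. Then the expected number of TSs in $B$ that are not $(K,\eta)$-admissible is at most $\mathcal E/n$, where $\mathcal E$ is the expected total number of nondegenerate minima and TSs in $B$.*

*Proof* Write $H=\nabla^2f(x)+\operatorname{diag}V$. By the area formula, the expected number of critical points in $B$ with Hessian in a set $\mathcal A$ is

$$\int_B\int|\det H|\,\mathbf 1_{\mathcal A}(H)\,w_x(V)\,dV\,dx.$$

Here $w_x(V)$ is the joint density of $(U,V)$ at $U=-\nabla f(x)-(\operatorname{diag}V)x$.

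Let $P$ be the projector onto $r$ of the coordinates, and let $\lambda>0$. Adding $\lambda P$ or $2\lambda P$ to $\operatorname{diag}V$ does not raise the index. Since $|x_j|\le1$, it changes $w_x$ by a factor of at most $e^{4\lambda r/\kappa}$. Suppose that every $H\in\mathcal A$ is nonsingular of index 1 and satisfies

$$|\det(H+\lambda P)|+|\det(H+2\lambda P)|\ge\alpha|\det H|. \tag{9}$$

A change of variables then bounds the expected count for $\mathcal A$ by $2\alpha^{-1}e^{4\lambda r/\kappa}\mathcal E$.

Let $\mu_1,\dots,\mu_r$ be the eigenvalues of the principal submatrix of $H^{-1}$ selected by $P$. Then

$$\det(H+\lambda P)=\det H\prod_j(1+\lambda\mu_j).$$

At most one $\mu_j$ is negative, and $|1+\lambda\mu|+|1+2\lambda\mu|\ge\frac12$ for every real $\mu$.

Suppose first that $D(K)$ fails for a square $Q$ of side $s$ and an integer $t$. Take $\lambda=(t/s)^2$, and let $P$ select the $ms^2$ variables of $Q$. The matrix $H_Q$ has $k>Kt^2$ eigenvalues below $\lambda$. Let $H_+$ be $H$ with the sign of its negative eigenvalue reversed. Both $H_+-H$ and $H_+^{-1}-H^{-1}$ have rank one, and $(H_+^{-1})_Q\succeq((H_+)_Q)^{-1}$. Hence at least $k-2$ of the $\mu_j$ exceed $1/\lambda$, and (9) holds with $\alpha=2^{Kt^2-3}$. The expected count is at most

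$$16\cdot2^{-Kt^2}e^{4mt^2/\kappa}\,\mathcal E\le16\,n^{-5t^2}\mathcal E.$$

The sum over $t$ and over the at most $n^2$ squares is at most $\mathcal E/(2n)$.

Suppose next that the gap is less than $\eta$. Take $P=I$ and $\lambda=\kappa/N$. Some $|\mu_j|$ exceeds $1/\eta$, so (9) holds with $\alpha=\lambda/(2\eta)$. The expected count is at most $4e^4\eta N\kappa^{-1}\mathcal E\le\mathcal E/(2n)$. □

For $\kappa=\log^{-2}n$ one may take $K=O(\log^2n)$ and $\eta=n^{-4}$. With probability tending to one, all the added coefficients are then bounded by 1, and Theorem 3.1 applies with overhead $\exp(\sqrt n\operatorname{polylog}n)$. Proposition 8.2 compares expectations. It does not assert that every TS of a given sample is admissible.

## 9 Conclusions

For finite-range lattice energies, the TSs with inverse-polynomial gap and a bounded Debye constant can all be enclosed with subexponential overhead and polynomial work per TS. Under ETH the exponent $1-1/d$ is optimal, and the Debye bound cannot be dropped. The difficulty of the index condition comes from soft modes, which can carry a volume of information across a surface.

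The constants and logarithmic factors in (2) are large, and the algorithm is not proposed as a practical code. Long-range interactions are not covered. Extending the result to them, and using compressed summaries within an adaptive branch-and-bound search, are natural next problems.
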